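# Frame Rigidity of the Intrinsic Bayesian Cramér-Rao Bound with an Application to Covariance Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intrinsic Bayesian Cramér-Rao bound of Bouchard, Renaux, Ginolhac and Breloy averages Fisher matrices that belong to different tangent spaces. It therefore depends on the orthonormal frame used to identify these spaces, and it is derived under an integral assumption involving that frame. This paper asks for which frames the bound is valid. On a closed manifold, we prove that it holds to second order for all models if and only if the frame consists of Killing fields and the reference measure is the Riemannian volume. Up to products and coverings, this leaves only compact Lie groups and the seven-sphere. For other frames we obtain an explicit correction, with a remainder that is uniform over all models and estimators. We then turn to Hermitian positive definite matrices, where no frame and no reference measure make the integral assumption hold for all Bayes estimators. For Gaussian data with an inverse Wishart prior, we compute the exact Bayes risk in the affine invariant distance, and show that the bound can exceed it by an unbounded factor.

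## I. Introduction

The Van Trees inequality [2] bounds the Bayes risk of any estimator by the inverse of an averaged Fisher matrix. For a parameter in a Riemannian manifold, Smith [3] obtained a non-Bayesian Cramér-Rao bound on the Riemannian distance, with a correction due to curvature (see also [4]). Bouchard et al. [1] combined the two. They choose an orthonormal basis in each tangent space, average the Fisher matrices written in these bases, and recover Smith's formula with the averaged matrix.

In Smith's bound the basis is immaterial, because only one tangent space is involved. This is no longer so after averaging over a prior. In [1], the variation of the basis is absorbed by an integral condition (Assumption 5), presented as the analogue of the usual boundary condition. It is then natural to ask: *for which manifolds and frames does the resulting formula actually bound the risk?*

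To our knowledge, this question has not been studied. Van Trees inequalities on manifolds were derived in [6], [8], following Gill and Levit [5], and Tsang [7] examined how the classical form depends on coordinates. Bounds on groups appear in [9], [10], and second-order expansions of Bayes risks in [11]. These works construct bounds and expansions, whereas we seek necessary and sufficient conditions. Our contributions are as follows.

- We prove a bound for every frame on a closed manifold (Theorem 2). It needs neither the integral assumption nor a small-error approximation. It contains a frame term of the same order as the curvature term.
- We show that the bound is valid without this term exactly for Killing frames, even if singular frames are allowed (Theorem 3). The same frames are singled out by the integral assumption on any complete manifold with its volume measure (Theorem 4). A classical theorem of Cartan and Schouten then lists the possible manifolds.
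- For covariance matrices, we show that no frame makes the assumption hold universally (Theorem 5), and that the inequality of [1, Thm. 5] fails in high dimension (Theorem 6). The general theorem of [1] is conditional on the assumption and is not contradicted.

Section II gives the background. Section III contains the general results, and Section IV treats covariance matrices. Section V evaluates the formulas numerically.

*Notations:* $\mathcal M$ is a connected Riemannian manifold of dimension $d$, and *closed* means compact without boundary. Its Levi-Civita connection is $\nabla$ and its curvature tensor is $\mathcal R$. The reference measure is $\mu=e^V\mathrm{vol}$ with $V$ smooth, and $\operatorname{div}_\mu Z=\operatorname{div}Z+ZV$. A *frame* is a smooth field of orthonormal bases $\Omega_1,\dots,\Omega_d$. Tangent vectors are identified with their coordinates in the frame.

## II. Intrinsic Bayesian bound and Killing frames

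### A. Intrinsic Bayesian Cramér-Rao bound

A *model* is a joint density $f(y,\theta)$ of the data and the parameter, taken with respect to $\mu$ in the variable $\theta$. Set
$$s_i=\Omega_i\log f,\qquad F_B=\mathbb E[ss^T],\qquad \Gamma=F_B^{-1},\qquad \lambda=\lambda_{\max}(\Gamma).$$
For an estimator $\hat\theta$, let $L=\log_\theta\hat\theta$, so that $r=|L|$ is the Riemannian distance from $\theta$ to $\hat\theta$. A *Bayes estimator* minimizes $\mathbb E[r^2\mid y]$.

The trace of the bound in [1, Cor. 1] reads $\mathbb Er^2\ge\mathcal B+O(\lambda^3)$, where
$$\mathcal B=\operatorname{Tr}\Gamma-\tfrac23\mathcal K,\qquad \mathcal K=\sum_{i,j,k,l}\Gamma_{ij}\Gamma_{kl}\,\mathbb E\langle\mathcal R(\Omega_k,\Omega_i)\Omega_j,\Omega_l\rangle .\tag{1}$$

Assumption 5 of [1] requires $\langle\nabla_{\Omega_j}(fL),\Omega_i\rangle$ to integrate to zero for all $i,j$. Define
$$a_j=\operatorname{div}_\mu\Omega_j,\qquad Y_{ij}=\nabla_{\Omega_j}\Omega_i+a_j\Omega_i .$$
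The Leibniz rule gives
$$\langle\nabla_{\Omega_j}(fL),\Omega_i\rangle=\operatorname{div}_\mu\big(f\langle L,\Omega_i\rangle\Omega_j\big)-f\langle L,Y_{ij}\rangle .$$
Once the boundary terms are discarded, the assumption therefore becomes
$$\mathbb E\langle L,Y_{ij}\rangle=0\quad\text{for all }i,j.\tag{A}$$
We use it in this form. It is automatic when $\mathbb E[L\mid\theta]=0$, but Bayes estimators are generally biased.

### B. Killing frames

A vector field $Y$ is *Killing* if its flow consists of isometries. Equivalently, $\nabla Y$ is skew-symmetric, or $\langle Y,\dot\gamma\rangle$ is constant along every geodesic $\gamma$. A frame is Killing if each $\Omega_i$ is.

A *frame field* is a field $U=\sum_i v_i\Omega_i$ with a constant unit vector $v\in\mathbb R^d$. For such a field we write
$$\kappa=\nabla_UU,\qquad a=\operatorname{div}_\mu U .$$
Note that $\kappa\perp U$. The array $\langle\nabla_{\Omega_j}\Omega_i,\Omega_k\rangle$ is always skew in $(i,k)$, so it is skew in $(j,k)$ exactly when it is skew in $(i,j)$. Hence *a frame is Killing if and only if $\kappa=0$ for every frame field*.

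**Theorem 1** (Cartan–Schouten [12]; see [13], [14, §2]). *If a complete manifold has a Killing frame, its universal cover is a Riemannian product of a Euclidean space, compact simple Lie groups with bi-invariant metrics, and round spheres $S^7$. Every such product has a Killing frame.*

On $S^7$, such a frame is given by multiplication by the seven imaginary octonion units.

## III. Validity of the intrinsic Bayesian Cramér-Rao bound

### A. Hypotheses

**Assumption 1.** For almost every $y$, the function $\sqrt{f(y,\cdot)}$ is locally in $W^{1,2}$. The matrix $F_B$ is finite and non-singular.

All models are required to satisfy this condition. On a closed manifold with a frame, it yields
$$\mathbb E[g\,s_j]=-\mathbb E[\Omega_jg+a_jg]\tag{2}$$
whenever $g(y,\theta)$ and its gradient in $\theta$ are bounded.

Many manifolds have no global frame, so Theorem 3 allows singularities of the following kind.

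**Assumption 2.** The frame is defined outside a closed null set $S$. There are functions $\chi_k\in C_c^\infty(\mathcal M\setminus S)$ with $0\le\chi_k\le1$, $\chi_k\to1$ almost everywhere, and $\int|\nabla\chi_k|^2d\mu\to0$. Priors have compact support in $\mathcal M\setminus S$.

Logarithmic cutoffs provide such functions when $S$ is a finite union of smooth simplices of codimension at least two. Every closed orientable manifold has a frame outside such a set, since the complement of the $(d-2)$-skeleton of a triangulation retracts onto a graph.

### B. A bound for arbitrary frames

Let $\beta=\sum_{i,j}\Gamma_{ij}Y_{ij}$, and define the *frame term*
$$\Phi=\mathbb E\big[|\beta|^2-2\operatorname{div}_\mu(\Gamma\beta)\big].$$
Like $\mathcal K$, it is quadratic in $\Gamma$ and does not involve the estimator.

**Theorem 2.** *Let $\mathcal M$ be closed, with a global frame. There is a constant $c$, depending only on the metric, the frame and $\mu$, such that every model and every estimator satisfy*
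$$\mathbb Er^2\ge\mathcal B-\Phi-c\lambda^3 .$$

*Proof.* No implied constant below depends on the model or the estimator. Since $\mathcal K$ and $\Phi$ are $O(\lambda^2)$, the claim is trivial for $\lambda>1$. We may thus suppose that $\lambda\le1$ and
$$\mathbb Er^2\le\mathcal B-\Phi=\operatorname{Tr}\Gamma+O(\lambda^2).\tag{3}$$

*Step 1: an identity.* Fix a smooth cutoff $0\le\eta\le1$ that equals $1$ near $0$ and vanishes beyond half the injectivity radius. Put $X=\eta(r)L$ and $H_{ij}=-\langle\nabla_{\Omega_j}X,\Omega_i\rangle$. The Taylor expansion of the Hessian of $r^2/2$ (cf. [3], [4]) gives
$$H_{ij}=\delta_{ij}-\tfrac13\langle\mathcal R(X,\Omega_i)\Omega_j,X\rangle+P_{ij}(X)+O(r^4),\tag{4}$$
where $P_{ij}$ is a cubic form with coefficients smooth in $\theta$. This holds for all $r$, because all terms are bounded.

By (2), $\mathbb E[X_is_j]=\mathbb E[H_{ij}-\langle X,Y_{ij}\rangle]$ and $\mathbb E\langle s,\Gamma\beta\rangle=-\mathbb E\operatorname{div}_\mu(\Gamma\beta)$. Therefore
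$$\mathbb E\langle X,\Gamma s+\beta\rangle=\mathbb E\operatorname{Tr}(\Gamma H),\qquad \mathbb E|\Gamma s+\beta|^2=\operatorname{Tr}\Gamma+\Phi .$$
Set $W=X-\Gamma s-\beta$ and $\Delta=\mathbb E|W|^2+\mathbb E[r^2-|X|^2]$, a sum of two nonnegative terms. Expanding the square yields
$$\mathbb Er^2=2\,\mathbb E\operatorname{Tr}(\Gamma H)-\operatorname{Tr}\Gamma-\Phi+\Delta.\tag{5}$$
As $H=I+O(r^2)$, relations (3) and (5) imply $\Delta=O(\lambda^2)$.

*Step 2: moments.* Writing $X=\Gamma s+\beta+W$ and using (2), we get
$$\mathbb E[gX_k]=-\sum_l\Gamma_{kl}\,\mathbb E[\Omega_lg+a_lg]+\mathbb E[g\beta_k]+\mathbb E[gW_k].\tag{6}$$
We also have $\Omega_lX_i=-\delta_{il}+\langle X,\nabla_{\Omega_l}\Omega_i\rangle+O(r^2)$.

Take $g=|X|^2X_k$ and sum over $k$. Since $X$ is bounded, the Cauchy–Schwarz inequality gives
$$\mathbb E|X|^4\le O(\lambda^2)+O(\lambda)\,(\mathbb E|X|^4)^{1/2}.$$
Hence $\mathbb Er^4\le\mathbb E|X|^4+O(\Delta)=O(\lambda^2)$.

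Now let $h(\theta)$ be a fixed smooth function. Taking successively $g=h$, $g=hX_i$ and $g=hX_iX_j$ in (6) gives
$$\begin{aligned}
\mathbb E[hX_k]&=O(\lambda),\\
\mathbb E[hX_iX_k]&=\Gamma_{ik}\,\mathbb Eh+O\big(\lambda^2+\sqrt{\lambda\Delta}\big),\\
\mathbb E[hX_iX_jX_k]&=O(\lambda^2).
\end{aligned}$$
In the second line, the terms linear in $X$ carry a factor $\Gamma$ and are bounded using the first line. The third line uses the fourth moment.

*Step 3: conclusion.* Apply these estimates to the coefficients in (4) and substitute in (5):
$$\mathbb Er^2=\mathcal B-\Phi+\Delta+O\big(\lambda^3+\lambda^{3/2}\sqrt\Delta\big).$$
The result follows from $\Delta-C\lambda^{3/2}\sqrt\Delta\ge-C^2\lambda^3/4$. ∎

### C. Main theorem

**Theorem 3** (Frame rigidity). *Let $\mathcal M$ be closed and let Assumption 2 hold. The following are equivalent.*

*(a) For every sequence of models with a common prior, with $\lambda\to0$ and with $F_B$ of bounded condition number, and for all estimators, $\liminf\lambda^{-2}(\mathbb Er^2-\mathcal B)\ge0$.*

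*(b) There is a constant $c$ such that $\mathbb Er^2\ge\mathcal B-c\lambda^3$ for all models and all estimators.*

*(c) The frame extends to a Killing frame on $\mathcal M$, and $\mu$ is a constant multiple of the volume.*

*In that case, $\mathcal M$ is covered by one of the products in Theorem 1.*

Necessity is obtained by observing $\theta$ in a small noise that acts mostly along one frame field. The computation is summarized in the next lemma, proved in Appendix A.

**Lemma 1.** *On any manifold with a frame, let $U$ be a frame field, $b$ a smooth function, and $\chi^2$ a prior with $\chi\in C_c^\infty$. For each $\epsilon\in(0,1]$ there are models with this prior, and estimators, indexed by $\sigma\to0$, such that the eigenvalues of $\sigma^{-2}\Gamma$ tend to $1,\epsilon^2,\dots,\epsilon^2$ and*
$$\limsup_{\sigma\to0}\frac{\mathbb Er^2-\mathcal B}{\sigma^4}\le\int\Big[\big(b^2+2Ub-\tfrac12|\kappa|^2\big)\chi^2+4(U\chi)^2\Big]d\mu+C\epsilon^2 .\tag{7}$$
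*The constant $C$ does not depend on $\epsilon$.*

*Proof of Theorem 3.* Under (c), all $a_j$ vanish and $Y_{ij}=-Y_{ji}$. Thus $\beta=0$ and $\Phi=0$, and Theorem 2 gives (b). Clearly (b) implies (a).

Assume (a). Letting $\epsilon\to0$ in Lemma 1 shows that the integral in (7) is nonnegative. By homogeneity, this holds without normalizing $\chi$. Taking $b=0$ and $\chi=\chi_k$, we get
$$\int|\kappa|^2\chi_k^2\,d\mu\le8\int|\nabla\chi_k|^2d\mu\longrightarrow0 .$$
By Fatou's lemma, $\kappa=0$ for every frame field, so the frame is Killing on $\mathcal M\setminus S$.

Test the Killing equation against $\chi_kT$, where $T$ is a smooth symmetric tensor on $\mathcal M$. Since $|\Omega_i|=1$, the term containing $\nabla\chi_k$ tends to zero. The equation therefore holds on $\mathcal M$ in the sense of distributions. The Killing operator has injective symbol, so elliptic regularity extends each $\Omega_i$ smoothly to $\mathcal M$. The extensions are orthonormal by continuity.

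In particular, $a=UV$ is smooth on $\mathcal M$. Take $b=a$ and $\chi=\chi_k$. In the limit, integration by parts gives
$$0\le\int(a^2+2Ua)\,d\mu=-\int a^2d\mu .$$
Thus $UV=0$ for every frame field, and $V$ is constant. ∎

**Corollary 1.** *No metric, measure and frame satisfy (a) on a sphere $S^d$ with $d\notin\{1,3,7\}$, on a complex Grassmannian of positive dimension, or on the Stiefel manifold of $k$ orthonormal vectors in $\mathbb R^m$ with $2\le k\le m-2$.*

*Proof.* These manifolds are closed and simply connected. For a compact product as in Theorem 1, the first nonzero homotopy group is free abelian and has degree $3$ or $7$. For $S^d$ this degree is $d$, and for a complex Grassmannian it is $2$. For the Stiefel manifold it is $m-k$, and the group is $\mathbb Z/2$ when $m-k$ is odd [17, §25]. ∎

**Remark 1.** If $a=0$, integration by parts turns the integral in (7) into
$$\int\big[(b\chi-2U\chi)^2-\tfrac12|\kappa|^2\chi^2\big]d\mu,$$
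and the first term can be made arbitrarily small by the choice of $b$. So a divergence-free frame satisfying (a) is Killing, even without compactness. On a unimodular Lie group with its Haar measure and a left-invariant frame, (a) thus forces the metric to be bi-invariant. This excludes $SE(2)$ and $SE(3)$. Bounds based on the group logarithm, as in [10], concern a different error.

**Remark 2.** For Killing frames on the unit spheres $S^1,S^3,S^7$ with $\mu=\mathrm{vol}$, there is a version without remainder:
$$\sqrt{\mathbb Er^2}\ge\arctan\sqrt{\operatorname{Tr}F_B^{-1}} .$$
Indeed, take $X=\nabla_\theta\cos r$ in Step 1, so that $|X|=\sin r$ and $H=(\cos r)I$. The Cauchy–Schwarz inequality gives $(\mathbb E\cos r)^2\operatorname{Tr}\Gamma\le\mathbb E\sin^2r\le1-(\mathbb E\cos r)^2$. Convexity of $\cos\sqrt x$ on $[0,\pi^2]$ then gives the claim.

### D. The integral assumption

From now on, $\mathcal M$ is complete and the frame is global. We say that (A) *holds universally* if it holds for every Bayes estimator of every model with compactly supported prior.

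**Lemma 2.** *Condition (A) holds universally if and only if all the fields $Y_{ij}$ are Killing. In that case $\nabla V$ is parallel, and for every frame field $U$,*
$$Y:=\kappa+aU\ \text{ is Killing},\qquad Ua=|\kappa|^2,\qquad a\ \text{ is bounded}.\tag{8}$$

*Proof.* Cut loci are null sets, so the posterior risk can be differentiated under the integral. A Bayes estimator thus satisfies $\mathbb E[\log_{\hat\theta}\theta\mid y]=0$. If $Y_{ij}$ is Killing, then
$$\langle\log_\theta\hat\theta,Y_{ij}(\theta)\rangle=-\langle\log_{\hat\theta}\theta,Y_{ij}(\hat\theta)\rangle,$$
and (A) follows.

Conversely, let $\gamma:[0,1]\to\mathcal M$ be a short geodesic. Take uninformative data and smooth priors that concentrate, with equal masses, on $\gamma(0)$ and $\gamma(1)$. The Bayes estimators converge to the midpoint. In the limit, (A) says that $\langle\dot\gamma,Y_{ij}\rangle$ has the same value at both endpoints. Hence $Y_{ij}$ is Killing.

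Since $\sum_i\langle\nabla_{\Omega_i}\Omega_i,\Omega_k\rangle=-\operatorname{div}\Omega_k$, we have $\sum_iY_{ii}=\nabla V$. A Killing gradient field is parallel. Next, $Y=\sum v_iv_jY_{ij}$ is Killing, so
$$Ua=U\langle Y,U\rangle=\langle Y,\kappa\rangle=|\kappa|^2 .$$
Finally, along a unit-speed geodesic from a fixed point $o$, skew-symmetry gives
$$a_j=\sum_i\langle\dot\gamma,\Omega_i\rangle\langle\dot\gamma,Y_{ij}\rangle .$$
The second factors are constant along $\gamma$. Thus $|a_j|\le\sum_i|Y_{ij}(o)|$ everywhere. ∎

**Theorem 4.** *Let $\mathcal M$ be complete. Suppose that $V$ is constant, or that $\mathcal M$ is not a Riemannian product $\mathbb R\times\mathcal M'$. Then (A) holds universally if and only if the frame is Killing and $V$ is constant.*

*Proof.* If the frame is Killing and $V$ is constant, then $Y_{ij}=\frac12[\Omega_j,\Omega_i]$ is Killing, and Lemma 2 applies.

Suppose that (A) holds universally. A nonzero parallel gradient splits off a line, so $V$ is constant in both cases. By (8), it suffices to show that $a\equiv0$ for every frame field. If not, after possibly replacing $U$ by $-U$, we have $a\ge a_0>0$ on a ball $O$ with center $o$ and radius at most $1$.

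Consider the Killing fields $\sum_jv_jY_{ij}=\nabla_U\Omega_i+a\Omega_i$. Their coordinate matrix is skew-symmetric plus $aI$, so they span $T_o\mathcal M$. The orbit of $o$ under the isometry group therefore contains a ball of fixed radius around each of its points, and so equals $\mathcal M$. The curvature is then bounded, and Bishop's inequality bounds the volume of a ball of radius $\rho$ by $Ce^{C\rho}$.

Let $\varphi_t$ be the flow of $U$. By (8), $a$ is nondecreasing along this flow, so
$$\operatorname{vol}\varphi_t(O)\ge e^{a_0t}\operatorname{vol}O.\tag{9}$$
Let $\zeta_\tau$ be the isometric flow of $Y$. For $x\in O$, put
$$\tau(t)=\int_0^t\frac{du}{a(\varphi_ux)}\le\frac t{a_0},\qquad z(t)=\zeta_{-\tau(t)}(\varphi_tx).$$
Then $|\dot z|^2=|U-Y/a|^2=|\kappa|^2/a^2=-\frac d{dt}(1/a)$. By the Cauchy–Schwarz inequality, the length of $z$ on $[0,t]$ is at most $\sqrt{t/a_0}$.

Consequently $\varphi_t(O)$ lies within distance $1+\sqrt{t/a_0}$ of the curve $\{\zeta_\tau(o):0\le\tau\le t/a_0\}$, whose length is $|Y(o)|\,t/a_0$. It is thus covered by $O(t)$ balls of radius $2+\sqrt{t/a_0}$, and has volume $O(te^{C'\sqrt t})$. This contradicts (9) for large $t$. ∎

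**Remark 3.** The hypothesis of Theorem 4 cannot be removed. On $\mathbb R^d\setminus\{0\}$ with $d\ge2$, take the metric $|dx|^2/|x|^2$ of the cylinder $\mathbb R\times S^{d-1}$, the frame $|x|\partial_i$, and the Lebesgue measure. This frame is not Killing, but all the fields $Y_{ij}=\delta_{ij}\sum_kx_k\partial_k+x_j\partial_i-x_i\partial_j$ are.

## IV. Consequences for covariance matrix estimation

### A. Data model

Let $\mathcal H_p^{++}$, $p\ge2$, be the manifold of Hermitian positive definite matrices with the affine invariant metric, so that $r$ is the Frobenius norm of $\log(\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2})$. As in [1], we observe $n\ge1$ independent samples from $\mathcal{CN}(0,\Sigma)$, where $\Sigma\sim\mathcal{IW}((\nu-p)\Sigma_0,\nu)$ and $\nu>p$. We write $N=n+\nu$.

The frame of [1], which we call the *Bartlett frame*, is $\Omega_i=GE_iG^H$. Here $\Sigma=GG^H$ with $G$ upper triangular with positive diagonal, and $(E_i)$ is the canonical orthonormal basis of Hermitian matrices. The reference measure in [1] is the Lebesgue measure.

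### B. The integral assumption for the affine invariant metric

The manifold $\mathcal H_p^{++}$ splits off a line, and its Lebesgue measure is not the volume. Remark 3 might therefore suggest that a suitable frame exists. None does.

**Theorem 5.** *On $\mathcal H_p^{++}$, there is no frame and no reference measure for which (A) holds universally.*

### C. Exact Bayes risk

Let $\psi$ be the digamma function. Put $\psi_k=\psi(N-p+k)$ for $1\le k\le p$, and let $\bar\psi$ be the mean of these numbers.

**Theorem 6.** *In the above model, the minimum of $\mathbb Er^2$ over all estimators is*
$$R^*=\sum_k\psi'(N-p+k)+2\sum_{k<l}\frac{\psi_l-\psi_k}{l-k}+\sum_k(\psi_k-\bar\psi)^2\le6p.\tag{10}$$
*In the Bartlett frame, with either the Lebesgue measure or the volume,*
$$\operatorname{Tr}F_B^{-1}\ge T:=\sum_{m=2}^p\frac{2(m-1)}{N+p-2m+1}\ge p\log\frac{N+p+1}{N-p+1}-p.\tag{11}$$
*In particular, $\operatorname{Tr}(F_B^{-1})/R^*\to\infty$ when $p\to\infty$ and $N/p\to1$.*

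The inequality $\mathbb Er^2\ge\operatorname{Tr}F_B^{-1}$ of [1, Thm. 5] thus fails in this regime. The omitted curvature term is not the cause. Indeed, nonpositive curvature gives $\mathcal K\le0$, so restoring that term only increases the bound.

### D. Proofs outline

For Theorem 5, we show that the Killing fields in (8) are bounded, hence parallel. This leads either to a Killing frame or to a covering of a sphere, and both are impossible (Appendix B). For Theorem 6, invariance reduces the risk to logarithmic moments of a Wishart matrix (Appendix C).

## V. Numerical illustration

When $p\to\infty$ and $p/N\to c\in(0,1)$, the sums in (10) and (11) become Riemann sums. Using $\psi'(x)\sim1/x$, we obtain
$$\frac{R^*}p\to1+2\operatorname{Li}_2(c)-\frac{1-c^2}{c^2}\log^2(1-c),\qquad \frac Tp\to\frac{1+c}{2c}\log\frac{1+c}{1-c}-1,$$
where $\operatorname{Li}_2$ is the dilogarithm.

| $c$ | 0.1 | 0.5 | 0.9 | 0.98 | 0.999 | $\to1$ |
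|---|---|---|---|---|---|---|
| $\lim R^*/p$ | 0.106 | 0.723 | 2.356 | 3.461 | 4.178 | $1+\pi^2/3$ |
| $\lim T/p$ | 0.104 | 0.648 | 2.108 | 3.642 | 6.604 | $\infty$ |

The violation appears for a weak prior and few samples. The simulations of [1] have $p/N\le0.1$, far from this regime. For example, with $p=5$, $\nu=40$ and $n=10$, formula (10) gives $0.531$, above the bound $0.505$ plotted there.

## VI. Conclusion

On a closed manifold, the intrinsic Bayesian Cramér-Rao bound is valid to second order exactly for Killing frames and the volume measure. Other frames require a correction of the same order as the curvature term. For covariance matrices, the uncorrected bound can exceed the Bayes risk by an unbounded factor.

Two questions are not settled here. We have not classified the weighted examples of the type given in Remark 3. Also, Theorem 5 concerns the assumption (A), and does not exclude that some other frame on $\mathcal H_p^{++}$ satisfies the scalar inequality without it.

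## References

[1] F. Bouchard, A. Renaux, G. Ginolhac, A. Breloy, "Intrinsic Bayesian Cramér-Rao bound with an application to covariance matrix estimation," *IEEE Trans. Inf. Theory* 70(12), 2024; arXiv:2311.04748.

[2] H. L. Van Trees, *Detection, Estimation, and Modulation Theory, Part I*, Wiley, 1968.

[3] S. T. Smith, "Covariance, subspace, and intrinsic Cramér-Rao bounds," *IEEE Trans. Signal Process.* 53(5), 2005.

[4] N. Boumal, "On intrinsic Cramér-Rao bounds for Riemannian submanifolds and quotient manifolds," *IEEE Trans. Signal Process.* 61(7), 2013.

[5] R. D. Gill, B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér-Rao bound," *Bernoulli* 1, 1995.

[6] P. E. Jupp, "A van Trees inequality for estimators on manifolds," *J. Multivariate Anal.* 101, 2010.

[7] M. Tsang, "Physics-inspired forms of the Bayesian Cramér-Rao bound," arXiv:2007.04849.

[8] L. Sun, Z. Lin, L. Liu, "Toward an asymptotic efficiency theory on regular parameter manifolds," arXiv:2510.13703.

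[9] M. Wahl, "Lower bounds for invariant statistical models with applications to principal component analysis," arXiv:2005.06869.

[10] S. Labsir, A. Giremus, B. Yver, T. Benoudiba-Campanini, "An intrinsic Bayesian bound for estimators on the Lie groups SO(3) and SE(3)," *Signal Processing* 214, 2024.

[11] L. T. Butler, B. Levit, "A Bayesian approach to the estimation of maps between Riemannian manifolds," arXiv:0705.2540.

[12] É. Cartan, J. A. Schouten, "On Riemannian manifolds admitting an absolute parallelism," *Proc. Amsterdam* 29, 1926, 933–946.

[13] J. E. D'Atri, H. K. Nickerson, "The existence of special orthonormal frames," *J. Differential Geom.* 2, 1968.

[14] I. Agricola, T. Friedrich, "A note on flat metric connections with antisymmetric torsion," arXiv:0911.1602.

[15] L. Zhuang, A. T. Walden, "Intrinsic analysis of the sample Fréchet mean and sample mean of complex Wishart matrices," arXiv:1711.10646.

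[16] F. D. Cunden, F. Mezzadri, N. O'Connell, N. Simm, "Moments of random matrices and hypergeometric orthogonal polynomials," *Comm. Math. Phys.* 369, 2019.

[17] N. Steenrod, *The Topology of Fibre Bundles*, Princeton Univ. Press, 1951.

## Appendix A. Proof of Lemma 1

A constant orthogonal change of the frame leaves $\mathcal B$ unchanged, so we assume $U=\Omega_1$.

### A. Choice of the model

Let $\varphi^k$ be the local flow of $\Omega_k$. We observe
$$y=\varphi^d_{\xi_d}\circ\cdots\circ\varphi^1_{\xi_1}(\theta).$$
The noise $\xi$ is independent of $\theta$, with density
$$q(\xi)\propto\prod_k\eta(\xi_k)^2e^{-\xi_k^2/(2\sigma_k^2)},\qquad \sigma_1=\sigma,\quad\sigma_2=\dots=\sigma_d=\epsilon\sigma .$$
Here $\eta$ is a fixed even cutoff equal to $1$ near $0$. Its support is small enough that $\xi\mapsto y$ is a chart for every $\theta$ near the support of $\chi$. For fixed $\epsilon$, the cutoff changes the Gaussian expectations below by exponentially small amounts, which we omit.

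### B. Fisher information

The likelihood is $q(\xi(y,\theta))J(y,\theta)$, where $J$ is the Jacobian of $y\mapsto\xi$. Since $\xi(y,\varphi^1_t\theta)=\xi(y,\theta)-te_1$, we have $UJ=0$. The score of the likelihood along $U$ is therefore $-\partial_1\log q$. Adding the prior information gives
$$(F_B)_{11}=\sigma^{-2}+4\int(U\chi)^2d\mu+o(1).$$

Along $\Omega_i$, the score of the likelihood is $\sum_kM_{ik}\xi_k/\sigma_k^2+\Omega_i\log J$. The functions $M_{ik}=-\Omega_i\xi_k$ are smooth in $(\theta,\xi)$ and equal $\delta_{ik}$ at $\xi=0$. We use the Gaussian identities
$$\mathbb E\Big[\frac{g\,\xi_k}{\sigma_k^2}\Big]=\mathbb E\,\partial_kg,\qquad \mathbb E\Big[\frac{g\,\xi_k\xi_l}{\sigma_k^2\sigma_l^2}\Big]=\frac{\delta_{kl}}{\sigma_k^2}\,\mathbb Eg+\mathbb E\,\partial_k\partial_lg .$$
Since $\mathbb E[M_{ik}M_{jk}]=\delta_{ik}\delta_{jk}+O(\sigma^2)$, they give
$$(F_B)_{ij}=\sum_k\sigma_k^{-2}\,\mathbb E[M_{ik}M_{jk}]+O(1)=\delta_{ij}\sigma_i^{-2}+O(\epsilon^{-2}),$$
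with constants independent of $\epsilon$.

Thus $\sigma^{-2}\Gamma\to\operatorname{diag}(1,\epsilon^2,\dots,\epsilon^2)$. As $\mathcal R(\Omega_1,\Omega_1)=0$, we have $\lim\sigma^{-4}\mathcal K=O(\epsilon^2)$. Using $\operatorname{Tr}\Gamma\ge\sum_i1/(F_B)_{ii}$, we obtain
$$\mathcal B\ge\sum_k\sigma_k^2-\sigma^4\Big(4\int(U\chi)^2d\mu+C\epsilon^2+o(1)\Big).\tag{12}$$

### C. Risk

As is usual in second-order Bayes theory (cf. [11]), we shift the observation by a vector field:
$$\hat\theta=\exp_y\big(\sigma^2Z(y)\big),\qquad Z=bU+\tfrac12\kappa .$$
Then $r^2$ is a smooth function of $(\theta,\xi,\sigma^2)$. Expand it, giving weight $1$ to $\xi$ and weight $2$ to $\sigma^2$. The leading term is $|\xi|^2$, and the terms of weight $3$ are odd in $\xi$. Hence
$$\mathbb E[r^2\mid\theta]=\sum_k\sigma_k^2+\sigma^4Q_\theta(\epsilon^2)+O(\sigma^5),\tag{13}$$
where $Q_\theta$ is a polynomial whose coefficients are bounded on the support of $\chi$.

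To find $Q_\theta(0)$, take $\xi=te_1$. In normal coordinates at $\theta$, up to terms of weight at least $4$,
$$L=tU+\tfrac{t^2}2\kappa+\tfrac{t^3}6\nabla_U\kappa+\sigma^2(Z+t\nabla_UZ).$$
We have $\langle U,\nabla_U\kappa\rangle=-|\kappa|^2$ and $\langle U,\nabla_UZ\rangle=Ub-\frac12|\kappa|^2$. With $\mathbb Et^4=3\sigma^4$, this gives
$$Q_\theta(0)=-\tfrac14|\kappa|^2+\langle\kappa,Z\rangle+2\langle U,\nabla_UZ\rangle+|Z|^2=b^2+2Ub-\tfrac12|\kappa|^2 .$$
Averaging (13) over the prior and subtracting (12) proves (7). ∎

## Appendix B. Proof of Theorem 5

Write $\mathcal H_p^{++}=\mathbb R\times\mathcal M'$, where $\mathcal M'=\{\det\Sigma=1\}$. The factor $\mathcal M'$ is complete and noncompact, with negative definite Ricci curvature. Every parallel field is therefore a constant multiple of the unit field $E$ along $\mathbb R$.

Suppose that (A) holds universally, and let $U$ be a frame field. By (8),
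$$\operatorname{div}(aU)=|Y|^2-a\,UV .$$
Both $a$ and $|\nabla V|$ are bounded by Lemma 2. All unit balls are isometric, so the divergence theorem bounds the averages of $|Y|^2$ over them uniformly.

A Killing field is a Jacobi field along each geodesic. Since the curvature is nonpositive,
$$\tfrac12(|Y|^2)''=|\nabla_{\dot\gamma}Y|^2-\langle\mathcal R(Y,\dot\gamma)\dot\gamma,Y\rangle\ge0.\tag{14}$$
Thus $|Y|^2$ is convex. The geodesic symmetry about the center of a ball is an isometry, so the value of $|Y|^2$ at the center is at most its average over the ball. Hence $|Y|^2$ is bounded and convex, and so constant. By (14), $Y$ is parallel.

We can therefore write $Y=c(v)E$, with $c$ continuous on the unit sphere. Let $w:\mathcal H_p^{++}\to S^{d-1}$ be the coordinate vector of $E$ in the frame. At a fixed point,
$$\sum_jv_ja_j=\langle Y,U\rangle=c(v)\,v^Tw .$$
The left side is linear in $v$ and vanishes on $w^\perp$, so it is a multiple of $v^Tw$. It follows that $c(v)$ is a constant $c$.

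If $c=0$, then $\kappa=0$ for every frame field. The frame is then Killing, which contradicts Theorem 1.

If $c\ne0$, we compute
$$v^Tdw(U)=U\langle E,U\rangle=\langle E,Y-aU\rangle=c\big(1-(v^Tw)^2\big).$$
Thus $|dw(u)|\ge|c|\,|u|$ for every vector $u$ tangent to $\mathcal M'$. The map $w:\mathcal M'\to S^{d-1}$ is then a local diffeomorphism whose pull-back metric is complete, so it is a covering. Since $d-1=p^2-1\ge3$, it is a diffeomorphism. This is impossible, because $\mathcal M'$ is noncompact. ∎

## Appendix C. Proof of Theorem 6

### A. The Bayes risk

The posterior of $\Sigma^{-1}$ is complex Wishart with $N$ degrees of freedom. Inversion and congruence are isometries, so we may take its scale matrix to be the identity. The minimizer of the posterior risk is unique, because the curvature is nonpositive. By unitary invariance, it is a multiple of the identity. If $x_1,\dots,x_p$ are the Wishart eigenvalues, then
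$$R^*=\min_{t\in\mathbb R}\ \mathbb E\sum_j(\log x_j-t)^2 .$$

The mean of $\sum_j\log x_j$ is known (see [15]), and the moments $\mathbb E\sum_jx_j^u$ are studied in [16]. We derive the form that we need. With $z_k=N-p+k$, the eigenvalue density is proportional to
$$\det\big(x_j^{i-1}\big)\,\det\big(x_j^{z_k-1}e^{-x_j}\big).$$
In this paragraph only, $\Gamma(\cdot)$ denotes Euler's function. We have $\det(\Gamma(z_k+i-1))=\prod_k\Gamma(z_k)\prod_{k<l}(z_l-z_k)$ for arbitrary positive $z_k$. Multiplying the density by $\sum_jx_j^u$ shifts one $z_k$ at a time by $u$. Andréief's identity therefore gives
$$\mathbb E\sum_jx_j^u=\sum_k\frac{\Gamma(z_k+u)}{\Gamma(z_k)}\prod_{l\ne k}\Big(1+\frac u{k-l}\Big).$$

The first derivative at $u=0$ is $p\bar\psi$. In the second derivative, the terms $1/((k-l)(k-m))$ cancel within each triple of distinct indices. This leaves
$$\mathbb E\sum_j\log^2x_j=\sum_k\big(\psi'(z_k)+\psi_k^2\big)+2\sum_{k<l}\frac{\psi_l-\psi_k}{l-k}.$$
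The minimum is attained at $t=\bar\psi$, which proves the equality in (10).

Since $N-p\ge1$ and $\psi'(x+1)<1/x$, we have $\psi'(z_k)\le1/k$ and, for $k<l$,
$$0\le\psi_l-\psi_k\le\log\frac lk\le\frac{l-k}{\sqrt{kl}} .$$
The first two sums in (10) thus total at most $(\sum_kk^{-1/2})^2\le4p$. The third is at most
$$\sum_k(\psi_p-\psi_k)^2\le\sum_k\log^2\frac pk\le p\int_0^1\log^2x\,dx=2p .$$

### B. The bound

Each pair $k<m$ corresponds to two off-diagonal elements of the Bartlett frame. For both, the diagonal entry of $F_B$ equals $N+p-2m+1$ [1, App. B, Cases 4 and 7]. These fields preserve $\det\Sigma$, so the entries are the same for the Lebesgue measure and for the volume. The inequality $(F_B^{-1})_{ii}\ge1/(F_B)_{ii}$ now gives $\operatorname{Tr}F_B^{-1}\ge T$.

Finally, setting $j=p-m$ and comparing the sum with an integral,
$$T=\sum_{j=0}^{p-1}\Big(\frac{N+p-1}{N-p+1+2j}-1\Big)\ge\frac{N+p-1}2\log\frac{N+p+1}{N-p+1}-p .$$
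Since $N+p-1\ge2p$, this proves (11). ∎
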